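# Front-Door Learners by the Product Rule: A Short Proof of the Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the front-door (FD) model with a binary mediator, the effect of treatment on a unit is a product of two conditionally independent factors. We use this fact to prove the main results of Jung (2025): the error bound for the FD-DR-Learner and the stage-error decomposition for the FD-R-Learner. The FD-R-Learner multiplies estimates of the means of the two factors, and the FD-DR pseudo-outcome is the product rule applied to two ordinary back-door scores. The proofs import no identification theorem and use no functional derivatives. They give explicit constants, and they show that the FD-DR bias is a product of nuisance errors, which is a hypothesis in Jung's quasi-oracle corollary.

**Keywords:** Front-door adjustment, Heterogeneous treatment effects, Product rule, DR-Learner, R-Learner

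## 1 Introduction

A hidden common cause of a treatment $X$ and an outcome $Y$ usually prevents causal conclusions. The front-door model (Pearl, 1995) is an exception, because the treatment acts only through a mediator $Z$ on which the hidden cause has no direct influence. Jung (2025) proposed two learners for the effect $\tau(C)$ given covariates $C$ in this model. The main claims of that paper are their error bounds, its Theorems 1 and 3.

Jung's seat-belt example shows why these bounds should be easy. A law changes an occupant's outcome only if it changes whether that occupant wears a belt. The effect of the law is therefore its effect on belt use times the effect of the belt. The model makes these factors independent given $C$, so $\tau$ is the product of their conditional means.

We start from this product and analyze both learners through it.

1. **Identification.** The product form of $\tau$ follows directly from the structural equations (Lemma 1). This replaces both the FD adjustment theorem and its subsequent expansion.
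2. **FD-DR-Learner.** The pseudo-outcome is a combination of two back-door scores (Lemma 4). One identity then gives its unbiasedness, its double robustness and its product-error bound (Theorem 1).
3. **FD-R-Learner.** The propensity score cancels from the "pseudo-$g$" outcome. The stage-error decomposition is one identity followed by Cauchy–Schwarz (Theorem 2).

The closing norm inequalities are already elementary in Jung's paper. In particular, the inequality printed as its Theorem 1 is one use of $(u+v)^2\le2u^2+2v^2$, and we do not claim to shorten that step. The simplification lies in identification and in the control of nuisance errors.

§2 fixes the model, and §3–4 state the results for the two learners. The proofs are in Appendix A.

### 1.1 Related works

Our back-door tools are known. Lemma 2 is the bias calculation for the augmented inverse-probability-weighted score (Robins et al., 1994; Kennedy, 2023). Lemma 3 is the basic inequality of least squares, and is the quadratic case of the argument of Foster and Syrgkanis (2023). The R-loss is due to Robinson (1988) and Nie and Wager (2021).

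For the average FD effect, Fulcher et al. (2020) found the influence function and proved double robustness. Guo et al. (2023) derived its second-order remainder for general mediators. Their Eq. (5) simplifies one term for a binary mediator, and Lemma 4 extends that simplification to the whole treatment contrast. Building influence functions by the product rule is a standard device (Kennedy, 2022), which Wen et al. (2024) apply to a different decomposition of the FD functional.

The unit-level product comes from the instrumental-variable argument of Angrist et al. (1996), and Z. Chen (2024) writes it down for the FD model. W. Chen et al. (2025) obtain the factorized conditional effect by do-calculus. Our contribution is to run the whole error analysis through this product. Table 1 compares the routes.

| Step | Earlier route | This paper |
|---|---|---|
| $\tau$ is a product | FD adjustment theorem, then an expansion (Jung, Thm. 2) | Mean of a product of independent variables |
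| Target of the last FD-R stage | Conditional-bias calculation (Jung, Lemma 3) | Pointwise cancellation (12) |
| FD-DR bias | Zero at the truth (Jung, Lemma 1); second order by hypothesis (Jung, Cor. 1) or, for average effects, by a von Mises expansion (Guo et al.) | Product rule (10) |
| From excess risk to error | Gâteaux derivatives, two conditions checked for each loss, three theorems (Jung, App. A) | Expansion of one square |

*Table 1: Ingredients of the proofs.*

## 2 Problem Setup

The data are independent copies of $V=(C,X,Z,Y)$, with $X,Z\in\{0,1\}$. The causal diagram has the path $X\to Z\to Y$, arrows from $C$ to $X,Z,Y$, and arrows from an unobserved $U$ to $C,X,Y$. Of its structural equations we use only

$$Z=f_Z(X,C,\epsilon_Z),\qquad Y=f_Y(Z,C,U,\epsilon_Y),\qquad \epsilon_Z\perp\!\!\!\perp(C,X,U,\epsilon_Y). \tag{1}$$

We omit the argument $C$ from all functions. The target is $\tau=\tau_1-\tau_0$, where $\tau_j=\mathbb E[Y\mid \mathrm{do}(X=j),C]$. The nuisances are

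$$e(x)=\Pr(X=x\mid C),\quad q(z\mid x)=\Pr(Z=z\mid X=x,C),\quad m(z,x)=\mathbb E[Y\mid Z=z,X=x,C].$$

They determine the contrasts

$$b=q(1\mid1)-q(1\mid0),\qquad g(x)=m(1,x)-m(0,x),\qquad \gamma=\sum_x e(x)g(x)=\mathbb E[g(X)\mid C]. \tag{2}$$

We write $\|\cdot\|_p$ for the $L_p$ norm under the law of $V$, and $\|\cdot\|=\|\cdot\|_2$.

**Assumptions for the guarantees.** We work under Jung's conditions.

- **(A1)** Successive stages use independent folds. Expectations and norms refer to a fresh $V$, with all fitted functions held fixed.
- **(A2)** Model (1) holds and $\mathbb E Y^2<\infty$.
- **(A3)** The probabilities $e,q$ and all fitted denominators are at least $c_0>0$. We put $K=1/\{c_0(1-c_0)\}\ge4$.
- **(A4)** The fitted functions are square integrable, and the displayed norms are finite.

Jung's fifth assumption concerns the accuracy of the individual regressions, which appears below as explicit terms. We treat one assignment of folds. Bounds for an average over assignments follow by convexity of the norm.

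### 2.1 Preliminaries: The Product and Two Back-Door Facts

**Lemma 1 (Factorization).** $\tau=b\gamma$.

Because $Z$ is binary,

$$q(z\mid1)-q(z\mid0)=(2z-1)\,b. \tag{3}$$

Hence $b\gamma=\sum_{z,x}\{q(z\mid1)-q(z\mid0)\}e(x)m(z,x)$, and Lemma 1 is equivalent to the FD formula for $\tau$. We use (1) nowhere else. Our results therefore also hold under any other causal assumptions that yield that formula.

For a binary $T$, an integrable response $W$ and covariates $S$, let $w(t)=\Pr(T=t\mid S)$ and $\mu(t)=\mathbb E[W\mid T=t,S]$. Given fits $\tilde w,\tilde\mu$, the *back-door score* is

$$\psi=\tilde\mu(1)-\tilde\mu(0)+\frac{2T-1}{\tilde w(T)}\{W-\tilde\mu(T)\}. \tag{4}$$

**Lemma 2 (Bias of a Back-Door Score).** If $\tilde w$ is a probability mass function with values at least $c_0$, then

$$\big|\mathbb E[\psi\mid S]-\{\mu(1)-\mu(0)\}\big|\le K\,|\tilde w(1)-w(1)|\,\max_t|\tilde\mu(t)-\mu(t)|. \tag{5}$$

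The next lemma is needed only for the corollaries.

**Lemma 3 (Least Squares).** Let $L(t)=\mathbb E[\{F-A\,t(S)\}^2]$, where $F\in L_2$, $A$ is bounded and $\mathbb E[A^2\mid S]\ge1/\kappa>0$. For square-integrable functions $\hat t,\theta$ of $S$, define the *excess risk of $\hat t$ over $\theta$* as $\mathcal E=\max\{L(\hat t)-L(\theta),0\}$. Then

$$\|\hat t-\theta\|\le\sqrt{\kappa\mathcal E}+2\kappa\|\rho\|,\qquad\text{where }\rho=\mathbb E[A(F-A\theta)\mid S]. \tag{6}$$

For a learner with a penalty $\lambda\mathcal J\ge0$, suppose that $\hat t$ minimizes $L+\lambda\mathcal J$ to within $\mathcal R$ over a class containing $\theta$. Then $\mathcal E\le\mathcal R+\lambda\mathcal J(\theta)$.

## 3 FD-DR-Learner

**Definition 1 (FD-DR-Learner; Jung, 2025).** Fit $\tilde m,\tilde e,\tilde q$ on one fold, and put $\tilde r(z)=\sum_x\tilde e(x)\tilde m(z,x)$. For $j\in\{0,1\}$, let

$$\varphi_j=\frac{\tilde q(Z\mid j)}{\tilde q(Z\mid X)}\{Y-\tilde m(Z,X)\}+\frac{\mathbb I(X=j)}{\tilde e(j)}\Big\{\tilde r(Z)-\sum_z\tilde r(z)\tilde q(z\mid X)\Big\}+\sum_z\tilde m(z,X)\tilde q(z\mid j). \tag{7}$$

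The estimate $\hat\tau_{\rm DR}$ is a penalized least-squares regression of $D=\varphi_1-\varphi_0$ on $C$, computed on a second fold.

Here $\tilde e$ and $\tilde q(\cdot\mid x)$ are probability mass functions. Define $\tilde b$, $\tilde g$ and $\tilde\gamma=\sum_x\tilde e(x)\tilde g(x)$ from the fits as in (2). The scores (4) for the arrows $X\to Z$ and $Z\to Y$ are

$$\psi_b=\tilde b+\frac{2X-1}{\tilde e(X)}\{Z-\tilde q(1\mid X)\},\qquad \psi_g=\tilde g(X)+\frac{2Z-1}{\tilde q(Z\mid X)}\{Y-\tilde m(Z,X)\}.$$

**Lemma 4 (Product Form of the Pseudo-Outcome).** For every observation,

$$D=\tilde b\,\psi_g+\tilde\gamma\,\psi_b-\tilde b\,\tilde\gamma. \tag{8}$$

Write $\rho_b=\mathbb E[\psi_b\mid C]-b$ and $\rho_g=\mathbb E[\psi_g\mid C]-\gamma$ for the biases of the scores. We also use the following functions of $C$:

$$\delta_e=|\tilde e(1)-e(1)|,\quad \delta_q=\max_x|\tilde q(1\mid x)-q(1\mid x)|,\quad \delta_m=\max_{z,x}|\tilde m(z,x)-m(z,x)|,\quad G=\max_x|\tilde g(x)|.$$

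**Theorem 1 (Error of the FD-DR-Learner).** Let $B_j=\mathbb E[\varphi_j\mid C]-\tau_j$ and $R_{\rm DR}=\|\hat\tau_{\rm DR}-\mathbb E[D\mid C]\|^2$. Then

$$\|\hat\tau_{\rm DR}-\tau\|^2\le2R_{\rm DR}+2\|B_1-B_0\|^2. \tag{9}$$

Moreover, almost surely,

$$B_1-B_0=\tilde b\,\rho_g+\tilde\gamma\,\rho_b-(\tilde b-b)(\tilde\gamma-\gamma), \tag{10}$$

$$|B_1-B_0|\le2K\,\delta_q\,(\delta_m+G\,\delta_e). \tag{11}$$

Inequality (9) is Jung's Theorem 1. By (11), $D$ is conditionally unbiased whenever $\tilde q=q$ or $(\tilde m,\tilde e)=(m,e)$.

**Corollary 1 (Quasi-Oracle Rate for FD-DR).**

(a) If $R_{\rm DR}$ and $\|B_1-B_0\|^2$ are $O_p(r_n)$, so is $\|\hat\tau_{\rm DR}-\tau\|^2$.

(b) If $\|G\|_\infty=O_p(1)$ and $\tilde m,\tilde e,\tilde q$ have $L_4$ errors $O_p(n^{-1/4})$, then $\|B_1-B_0\|^2=O_p(n^{-1})$.

(c) If $\mathcal E_{\rm DR}$ is the excess risk of $\hat\tau_{\rm DR}$ over $\tau$ in the regression of $D$ on $C$, then $\|\hat\tau_{\rm DR}-\tau\|\le\sqrt{\mathcal E_{\rm DR}}+2\|B_1-B_0\|$.

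## 4 FD-R-Learner

The second learner estimates $b$ and $\gamma$ separately. For $\gamma$, Jung regresses a *pseudo-$g$* outcome $\zeta_{u,h}$ on $C$, where $u$ is a fit of $e(1)$ and $h$ is a fit of $g$. The terms containing $u$ cancel:

$$\zeta_{u,h}:=(1-u)h(0)+u\,h(1)+(X-u)\{h(1)-h(0)\}=h(X). \tag{12}$$

The learner can therefore be stated without $\zeta$. Put $e_X=\mathbb E[X\mid C]$, $m_Z=\mathbb E[Z\mid C]$, $e_Z=\mathbb E[Z\mid X,C]$ and $m_Y=\mathbb E[Y\mid X,C]$.

**Definition 2 (FD-R-Learner; Jung, 2025).**

1. On a first fold, fit $\hat e_X,\hat m_Z,\hat e_Z,\hat m_Y$.
2. On a second fold, obtain $\hat b$ and $\hat g$ by penalized empirical minimization over $t$ of the respective R-losses
$$\{Z-\hat m_Z-(X-\hat e_X)\,t(C)\}^2,\qquad\{Y-\hat m_Y-(Z-\hat e_Z)\,t(X,C)\}^2.$$
3. On a third fold, obtain $\hat\gamma$ by penalized least-squares regression of $\hat g(X)$ on $C$.
4. Output $\hat\tau_{\rm R}=\hat b\hat\gamma$.

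Let $\bar b,\bar g,\bar\gamma$ be the results of steps 2–3 when the true nuisances replace the fits of step 1. By (12), $\bar\gamma$ is Jung's oracle final stage, and its regression target is $\gamma_{\bar g}=\mathbb E[\bar g(X)\mid C]$.

**Theorem 2 (Stage Errors of the FD-R-Learner).** Define

$$\begin{aligned}R_b&=\|\bar b-b\|^2,& R_g&=\|\bar g-g\|^2,& R_\gamma&=\|\bar\gamma-\gamma_{\bar g}\|^2,\\ N_b&=\|\hat b-\bar b\|^2,& N_g&=\|\hat g-\bar g\|^2,& N_\gamma&=\|\hat\gamma-\bar\gamma\|^2.\end{aligned}$$

If $\|\hat b\|_\infty\le M_b$ and $\|\gamma\|_\infty\le M_\gamma$, then

$$\|\hat\tau_{\rm R}-\tau\|^2\le(3M_b^2+2M_\gamma^2)\,(R_b+R_g+R_\gamma+N_b+N_\gamma), \tag{13}$$

$$\|\hat\tau_{\rm R}-\tau\|^2\le2M_b^2\|\hat\gamma-\gamma\|^2+2M_\gamma^2\|\hat b-b\|^2. \tag{14}$$

The individual stages satisfy

$$\|\hat b-b\|^2\le2(R_b+N_b),\quad\|\hat g-g\|^2\le2(R_g+N_g),\quad\|\hat\gamma-\gamma\|^2\le3(R_\gamma+R_g+N_\gamma). \tag{15}$$

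This contains every inequality in Jung's Theorem 3. The constant in (13) depends on $M_b$ and $M_\gamma$, as it does in the original proof. The original statement also has $N_g$ on the right of (13), but neither proof needs it.

**Corollary 2 (Quasi-Oracle Rate for FD-R).** Let $M_b,M_\gamma$ be fixed.

(a) If $R_b+R_g+R_\gamma$ and $N_b+N_\gamma$ are $O_p(r_n)$, so is $\|\hat\tau_{\rm R}-\tau\|^2$.

(b) Suppose that $g$ is bounded and $\hat e_X,\hat e_Z\in[0,1]$. Let $\mathcal E_b,\mathcal E_g,\mathcal E_\gamma$ be the excess risks of $\hat b,\hat g,\hat\gamma$ over $b,g,\gamma$ for the losses of Definition 2. Put

$$\begin{aligned}P_b&=\|\hat e_X-e_X\|_4\big(\|\hat m_Z-m_Z\|_4+\|\hat e_X-e_X\|_4\big),\\ P_g&=\|\hat e_Z-e_Z\|_4\big(\|\hat m_Y-m_Y\|_4+\|g\|_\infty\|\hat e_Z-e_Z\|_4\big).\end{aligned}$$

Then

$$\|\hat\tau_{\rm R}-\tau\|\le M_b\big(\sqrt{\mathcal E_\gamma}+2\sqrt{K\mathcal E_g}+4KP_g\big)+M_\gamma\big(\sqrt{K\mathcal E_b}+2KP_b\big). \tag{16}$$

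In particular, excess risks $O_p(r_n)$ and $L_4$ nuisance errors $O_p(n^{-1/4})$ give $\|\hat\tau_{\rm R}-\tau\|^2=O_p(r_n+n^{-1})$.

Part (a) covers Jung's Corollary 2. Part (b) needs no hypothesis on $N_b$, $N_g$ or $N_\gamma$.

### 4.1 Comparison of the Two Learners

**FD-DR-Learner.** By (8), $D=\tilde b\tilde\gamma+\tilde b(\psi_g-\tilde\gamma)+\tilde\gamma(\psi_b-\tilde b)$. This learner corrects the plug-in product to first order and then runs one regression, whose function class has to approximate only the product $b\gamma$.

**FD-R-Learner.** This learner regresses first and multiplies last. It uses no inverse weights, but its guarantee requires $b$, $g$ and $\gamma$ each to be learned well.

## 5 Conclusion and Discussion

**Summary.** Both error analyses reduce to expanding the error of an estimate of $b\gamma$. The expansion is (10) for FD-DR and (17) below for FD-R. The only causal input is one conditional independence.

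**Limitations & future work.** (i) *Mediator.* Like the original theorems, our results require a binary $Z$. Other mediators would need a different factorization. (ii) *Regression rates.* The accuracy of each regression remains an input, since it depends on the function class. (iii) *Clipping.* Statements (8), (10) and (11) use the same fitted probabilities in numerators and denominators, as in (7). If only the denominators are clipped, (9) still holds, but the bias has additional terms.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $Z_x=f_Z(x,C,\epsilon_Z)$ and $Y_z=f_Y(z,C,U,\epsilon_Y)$. By (1), $(Z_0,Z_1)$ is independent of $(X,Y_0,Y_1)$ given $C$. Therefore

$$q(1\mid x)=\mathbb E[Z_x\mid C],\qquad m(z,x)=\mathbb E[Y_z\mid Z_x=z,X=x,C]=\mathbb E[Y_z\mid X=x,C].$$

These means exist because $c_0\mathbb E|Y_z|\le\mathbb E[q(z\mid X)|Y_z|]=\mathbb E[\mathbb I(Z=z)|Y|]<\infty$. Thus $b=\mathbb E[Z_1-Z_0\mid C]$ and $\gamma=\mathbb E[Y_1-Y_0\mid C]$.

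Under $\mathrm{do}(X=x)$ the outcome is $Y_0+Z_x(Y_1-Y_0)$. The same independence gives

$$\tau=\mathbb E[(Z_1-Z_0)(Y_1-Y_0)\mid C]=b\gamma.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Conditioning on $T$ gives

$$\mathbb E[\psi\mid S]-\{\mu(1)-\mu(0)\}=\sum_t(2t-1)\{\tilde\mu(t)-\mu(t)\}\frac{\tilde w(t)-w(t)}{\tilde w(t)}.$$

The quantity $|\tilde w(t)-w(t)|$ does not depend on $t$, and $\sum_t1/\tilde w(t)=1/\{\tilde w(0)\tilde w(1)\}\le K$. $\blacksquare$

### A.3 Proof of Lemma 3

Put $h=\hat t-\theta$. Expanding the square gives

$$\mathcal E\ge L(\hat t)-L(\theta)=\mathbb E[A^2h^2]-2\mathbb E[\rho h]\ge\|h\|^2/\kappa-2\|\rho\|\,\|h\|.$$

Solving this quadratic inequality for $\|h\|$ yields (6). $\blacksquare$

### A.4 Proof of Lemma 4

By (3) applied to $\tilde q$, the first and third terms of (7) contribute $\tilde b\,\psi_g$ to $\varphi_1-\varphi_0$. Since $\tilde r(z)=\tilde r(0)+z\tilde\gamma$, the braces in the second term equal $\tilde\gamma\{Z-\tilde q(1\mid X)\}$. That term therefore contributes $\tilde\gamma(\psi_b-\tilde b)$. $\blacksquare$

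### A.5 Proof of Theorem 1

By definition, $B_1-B_0=\mathbb E[D\mid C]-\tau$. Hence $\hat\tau_{\rm DR}-\tau=(\hat\tau_{\rm DR}-\mathbb E[D\mid C])+(B_1-B_0)$, which gives (9).

By Lemmas 1 and 4,

$$B_1-B_0=\tilde b(\gamma+\rho_g)+\tilde\gamma(b+\rho_b)-\tilde b\tilde\gamma-b\gamma,$$

which is (10).

Lemma 2 with $(W,T,S)=(Z,X,C)$ gives $|\rho_b|\le K\delta_e\delta_q$. With $(W,T,S)=(Y,Z,(X,C))$, followed by averaging over $X$, it gives $|\rho_g|\le K\delta_q\delta_m$. Also $|\tilde b|\le1$, $|\tilde\gamma|\le G$, $|\tilde b-b|\le2\delta_q$, and

$$|\tilde\gamma-\gamma|=\Big|\sum_xe(x)\{\tilde g(x)-g(x)\}+\sum_x\{\tilde e(x)-e(x)\}\tilde g(x)\Big|\le2\delta_m+2G\delta_e.$$

Substituting in (10) gives $|B_1-B_0|\le(K+4)\,\delta_q(\delta_m+G\delta_e)$. Since $K\ge4$, (11) follows. $\blacksquare$

### A.6 Proof of Corollary 1

Part (a) is immediate from (9). For (b), Hölder's inequality and (11) give

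$$\|B_1-B_0\|\le2K\|\delta_q\|_4\big(\|\delta_m\|_4+\|G\|_\infty\|\delta_e\|_4\big).$$

Each value of $(Z,X)$ has probability at least $c_0^2$ given $C$. Hence $\|\delta_m\|_4^4\le c_0^{-2}\|\tilde m(Z,X)-m(Z,X)\|_4^4$, and likewise for $\delta_q$ and $\delta_e$. The displayed bound is therefore $O_p(n^{-1/2})$.

Part (c) is Lemma 3 with $F=D$, $S=C$, $A=\kappa=1$ and $\theta=\tau$. $\blacksquare$

### A.7 Proof of Theorem 2

By Lemma 1,

$$\hat\tau_{\rm R}-\tau=\hat b\,\underbrace{\big\{(\hat\gamma-\bar\gamma)+(\bar\gamma-\gamma_{\bar g})+\mathbb E[\bar g(X)-g(X)\mid C]\big\}}_{\hat\gamma-\gamma}+\gamma\,\underbrace{\big\{(\hat b-\bar b)+(\bar b-b)\big\}}_{\hat b-b}. \tag{17}$$

The five summands in braces have squared norms $N_\gamma$, $R_\gamma$, at most $R_g$ (by Jensen's inequality), $N_b$ and $R_b$. Their coefficient vector $(\hat b,\hat b,\hat b,\gamma,\gamma)$ has squared length at most $3M_b^2+2M_\gamma^2$. Cauchy–Schwarz in $\mathbb R^5$, followed by taking expectations, gives (13).

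For (14) and (15), apply $(u_1+\dots+u_k)^2\le k\sum_iu_i^2$ to the two products in (17), to each pair of braces, and to $(\hat g-\bar g)+(\bar g-g)$. $\blacksquare$

### A.8 Proof of Corollary 2

Part (a) is immediate from (13).

For (b), let $(W,T,S,\theta)$ be $(Z,X,C,b)$ or $(Y,Z,(X,C),g)$. Put $a=\mathbb E[W\mid S]$ and $p=\mathbb E[T\mid S]$, with fits $\hat a$ and $\hat p$. The R-loss is the loss of Lemma 3 with $F=W-\hat a$ and $A=T-\hat p$, and $\mathbb E[A^2\mid S]\ge\operatorname{Var}(T\mid S)\ge1/K$.

Since $T$ is binary, $\mathbb E[W\mid T,S]=a+(T-p)\theta$. So $\mathbb E[F-A\theta\mid T,S]=a-\hat a+(\hat p-p)\theta$, which does not depend on $T$. Consequently

$$\rho=(\hat p-p)\{(\hat a-a)-(\hat p-p)\theta\}.$$

Lemma 3, Hölder's inequality and $|b|\le1$ now give

$$\|\hat b-b\|\le\sqrt{K\mathcal E_b}+2KP_b,\qquad\|\hat g-g\|\le\sqrt{K\mathcal E_g}+2KP_g.$$

For the last stage, take $F=\hat g(X)$, $S=C$, $A=\kappa=1$ and $\theta=\gamma$. Then $\rho=\mathbb E[\hat g(X)-g(X)\mid C]$, so

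$$\|\hat\gamma-\gamma\|\le\sqrt{\mathcal E_\gamma}+2\|\hat g-g\|.$$

By (17), $\|\hat\tau_{\rm R}-\tau\|\le M_b\|\hat\gamma-\gamma\|+M_\gamma\|\hat b-b\|$. Substituting the three bounds proves (16). $\blacksquare$
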